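# Sharp Bounds for Unprojected Quantile Regression with $l_1$ and Laplacian Manifold Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The known error bound for semi-supervised quantile regression with an $l_1$ penalty and a graph Laplacian penalty concerns the estimator after projection onto $[-1,1]$. We determine when the projection can be removed. We assume outputs in $[-1,1]$, a source condition of order $s<1/2$, a quantile of $p$-average type $q$ with $pq\ge p+1$, and graph weights between two positive constants. Both regularization parameters are small, and the $l_1$ parameter satisfies $l\gamma_A^2\ge\log^3 l$, where $l$ is the number of labels. For every $C^2$ strictly positive definite kernel in dimension at least two, we find, up to constant factors, the worst-case $L^r$ norm of the part that the projection removes. Without the Laplacian, uniform consistency in $L^r$ is possible exactly for $r<1/(1-2s)$. With it, the critical exponent becomes $\max\{1/(1-2s),\,2+2s/(q(1-2s))\}$. We also construct one smooth nonsymmetric kernel and one distribution for which, with equally many labeled and unlabeled points, the estimator diverges above these exponents under every data-driven choice of parameters tending to zero.

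## Keywords

Quantile Regression, $l_1$-Regularizer, Graph Laplacian, Projection Operator, Lower Bound

## 1. Introduction

For least-squares regression, a small excess risk is the same thing as a small $L^2$ error. Quantile regression [1] is different. The pinball loss grows only linearly, which limits the influence of outlying responses, but also makes it cheap for the estimator to take very large values on a set of small probability. Learning rates for this loss are therefore usually proved after projecting the estimator onto a bounded interval [2] [3] [4].

Feng, Chen and Rong [5] combined the pinball loss with $l_1$ coefficient regularization [6] [7] and manifold regularization [8]. They assume a source condition of order $s$ and take the parameters $\gamma_A=l^{-\beta}$, $\beta\le 1/2$, and $\gamma_I=\gamma_A^{2-s}$. Their Theorem 6.1 bounds the error of the projected estimator by a sum containing the term $l^{-\beta s}$. In that analysis the Laplacian only adds error terms. We ask how far such a theorem extends to the kernel expansion that the algorithm actually returns, and whether the Laplacian can take over the role of the projection.

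The answer is simplest for $p=\infty$ and $q=2$. Take, for example, a fixed Gaussian kernel on a square, weights between two positive constants, $s<1/2$ and $\beta<1/2$. Theorem 6.1 below gives the following worst-case squared $L^2$ errors.

| Estimator | $\gamma_I$ | Squared error |
|---|---|---|
| projected | at most $\gamma_A^{s}$ | $O(\gamma_A^{2s})$ |
| unprojected | $0$ or $\gamma_A^{2-s}$ | exact order $\gamma_A^{4s-1}$ |
| unprojected | $\gamma_A^{s}$ (optimal) | exact order $\gamma_A^{\max\{s,\,4s-1\}}$ |

With the parameters of [5], the worst-case unprojected error thus tends to infinity when $s<1/4$. A stronger Laplacian penalty restores the rate $l^{-\beta s}$, and for $s\le 1/3$ no small $\gamma_I$ does better.

Among related results, Wang and Feng [9] obtain $L^2$ rates without projection for a ridge penalty, assuming a bounded conditional density. That assumption is not made in [5] or here. Mey, Viering and Loog [10] describe a setting in which manifold regularization improves the sample complexity only by a constant, up to logarithms. Here it decides whether the estimator is consistent. The idea of stabilizing an $l_1$ penalty by a quadratic one is that of the elastic net [11].

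Our upper bound follows the error decomposition of [5] [6] [7]. Our lower bound uses the observation of Song, Zhang and Hickernell [12], see also [13], that an additional center can reduce the $l_1$ norm of an interpolant. To our knowledge, the matching bounds and the two critical exponents are new.

## 2. The Model

Let $X\subset\mathbb R^n$ be compact, and let $\rho$ be a distribution on $X\times[-1,1]$ with marginal $\rho_X$. We observe independent pairs $(x_i,y_i)_{i\le l}$ from $\rho$, with $l\ge3$, and $u\ge0$ further independent points from $\rho_X$. Put $m=l+u$.

Fix $\tau\in(0,1)$, let $\tau_0=\min\{\tau,1-\tau\}$, and let $f_\rho$ be the conditional $\tau$-quantile. With $\rho_\tau(t)=\max\{\tau t,(\tau-1)t\}$, define

$$\mathcal E(f)=\int\rho_\tau(y-f(x))\,d\rho,\qquad \mathcal E_z(f)=\frac1l\sum_{i=1}^l\rho_\tau(y_i-f(x_i)),\qquad \mathcal D(f)=\mathcal E(f)-\mathcal E(f_\rho).$$

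Let $K$ be a continuous kernel with $|K|\le1$. Write $K_t=K(\cdot,t)$ and $f_\alpha=\sum_{i=1}^m\alpha_iK_{x_i}$. The algorithm of [5] returns $f_{z,\gamma}=f_{\hat\alpha}$, where $\hat\alpha$ minimizes

$$J(\alpha)=\mathcal E_z(f_\alpha)+\gamma_A\|\alpha\|_1+\gamma_IQ(f_\alpha),\qquad Q(f)=\frac1{m^2}\sum_{i,j=1}^m\omega_{ij}\big(f(x_i)-f(x_j)\big)^2. \tag{2.1}$$

Here $\gamma_A>0$ and $\gamma_I\ge0$. We assume $\omega_0\le\omega_{ij}=\omega_{ji}\le1$ for a constant $\omega_0>0$, as holds for Gaussian weights of fixed bandwidth. The weights may otherwise depend on the data in any way. All results hold for every minimizer.

The norm of $L^r_{\rho_X}$ is denoted by $\|\cdot\|_r$, and its empirical version on $x_1,\dots,x_k$ by $\|\cdot\|_{r,k}$.

## 3. The Restriction

Throughout, $0<s<1/2$, $1\le r<\infty$, $1<q<\infty$ and $q'=q/(q-1)$. We take $p\in(0,\infty]$ with $p^*=pq/(p+1)\ge1$, and fix $\Gamma\ge1/\tau_0$.

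**Definition 3.1.** *The projection of $f$ is $\pi(f)=\max\{-1,\min\{1,f\}\}$. The overshoot of $f$ is $f^\sharp=f-\pi(f)$.*

Since $|y|\le1$, we have

$$|f^\sharp|\le|f-f_\rho|,\qquad \mathcal D(f)\ge\mathcal D(\pi(f))+\tau_0\|f^\sharp\|_1. \tag{3.1}$$

Let $L_Kh=\int K_t\,h(t)\,d\rho_X(t)$ and $L_{\tilde K}=L_KL_K^*$. The next definition collects the approximation and noise conditions of [5].

**Definition 3.2.** *The class $\mathcal P$ consists of the distributions with the following two properties.*

1. *$f_\rho=L_{\tilde K}^sg$ for some $g$ with $\|g\|_2\le1$.*
2. *For almost every $x$ there are $a_x\in(0,2]$ and $b_x>0$ such that, for $0\le t\le a_x$, both $(f_\rho(x)-t,f_\rho(x))$ and $(f_\rho(x),f_\rho(x)+t)$ have conditional probability at least $b_xt^{q-1}$. Moreover, $\|(b_xa_x^{q-1})^{-1}\|_p\le\Gamma$.*

Our examples use a noise variable $\xi\in[-1,1]$, independent of $x$, with

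$$\mathbb P(-t<\xi<0)=\tau t^{q-1},\qquad \mathbb P(0<\xi<t)=(1-\tau)t^{q-1},\qquad 0\le t\le1. \tag{3.2}$$

If $y=f_\rho(x)+a_x\xi$, the second property holds with $b_xa_x^{q-1}=\tau_0$, hence for every $p$.

**Lemma 3.1** ([2], Theorem 2.7). *For $\rho\in\mathcal P$ and measurable $f:X\to[-1,1]$,*

$$\|f-f_\rho\|_{p^*}^q\le2^{q-1}q\,\Gamma\,\mathcal D(f).$$

For a function class $\mathcal F$, let

$$\mathfrak R_k(\mathcal F)=\sup_{x_1,\dots,x_k}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1k\sum_{i=1}^k\epsilon_if(x_i)\Big|,$$

where the $\epsilon_i$ are independent random signs. Let $B_N$ be the set of finite kernel expansions whose coefficients have $l_1$ norm at most $N$. We always assume

$$\mathfrak R_k(B_1)\le C_K/\sqrt k\quad\text{for all }k. \tag{3.3}$$

By Dudley's inequality [14], this follows from the capacity condition used in [5] [7], namely $\log\mathcal N_2(B_1,\eta)=O(\eta^{-\mu})$ with $\mu<2$. For positive semi-definite kernels it holds with $C_K=1$ by the Cauchy–Schwarz inequality.

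**Definition 3.3.** *The kernel is regular if it is symmetric and strictly positive definite, and there is an injective map $\iota$ from an open disc of $\mathbb R^2$ into $X$ such that $K(\iota(\cdot),\iota(\cdot))$ is $C^2$.*

Gaussian and inverse multiquadric kernels are regular whenever $X$ contains a piece of a smooth surface.

**Lemma 3.2** (from [15], Theorem 1). *Let $\phi\ge0$ have a 2-Lipschitz derivative, and suppose $\phi\circ f\le b$ for all $f\in\mathcal F$. With confidence $1-\delta$, every $f\in\mathcal F$ satisfies*

$$\int\phi(f)\,d\rho_X\le\frac2m\sum_{i=1}^m\phi(f(x_i))+C\Big(\mathfrak R_m(\mathcal F)^2\log^3m+\frac{b\log(1/\delta)}m\Big),$$

*where $C$ is an absolute constant.*

**Lemma 3.3.** *If $f=L_Kh$, then $f=L_{\tilde K}^sg$ with $\|g\|_2\le\|f\|_2^{1-2s}\|h\|_2^{2s}$.*

*Proof.* Take a singular value decomposition $L_K\psi_j=\sigma_j\tilde\psi_j$, and put $h_j=\langle h,\psi_j\rangle$ and $g=\sum\sigma_j^{1-2s}h_j\tilde\psi_j$. Apply Hölder's inequality to $\|g\|_2^2=\sum(\sigma_j^2h_j^2)^{1-2s}(h_j^2)^{2s}$. □

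Our bounds are expressed through

$$\Delta=\gamma_A^{2s}+\gamma_I^{q'},\qquad R=\frac{\Delta}{\gamma_A},\qquad \Psi_r=\Delta\max_{1\le H\le R}\frac{H^{r-1}}{1+\gamma_IH}. \tag{3.4}$$

The ratio in (3.4) changes by a bounded factor when $H$ does. Constants, including those in the symbol $\asymp$, may depend on $K,s,p,q,r,\tau,\Gamma,\omega_0$ and a confidence parameter $\delta$. They never depend on $\rho,l,u,\gamma_A,\gamma_I$.

## 4. Error Analysis

In this section $\rho\in\mathcal P$, $\gamma_A\le1$ and $\gamma_I\le\tau_0/32$. The kernel need not be regular or symmetric.

### 4.1. Error Decomposition

**Proposition 4.1.** *Suppose $J(\alpha)\le J(\alpha^0)$. Put $f=f_\alpha$, $v=f-f_\rho$ and $v_0=f_{\alpha^0}-f_\rho$. Then*

$$\mathcal D(f)+\gamma_A\|\alpha\|_1+\gamma_IQ(v)\le\mathcal T+\mathcal S(f)+8\gamma_I\|v\|_1, \tag{4.1}$$

*where*

$$\mathcal T=\|v_0\|_{1,l}+\gamma_A\|\alpha^0\|_1+8\|v_0\|_{1,m}+2\|v_0\|_{2,m}^2,$$

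$$\mathcal S(f)=\big|\mathcal D(f)-\mathcal E_z(f)+\mathcal E_z(f_\rho)\big|+\big|\|v\|_{1,m}-\|v\|_1\big|.$$

*Proof.* Expanding the squares and using $|f_\rho|\le1$ gives, for every function $v$,

$$|Q(f_\rho+v)-Q(f_\rho)-Q(v)|\le8\|v\|_{1,m},\qquad 2\omega_0\big(\|v\|_{2,m}^2-\|v\|_{1,m}^2\big)\le Q(v)\le2\|v\|_{2,m}^2. \tag{4.2}$$

Subtract $\mathcal E_z(f_\rho)+\gamma_IQ(f_\rho)$ from both sides of $J(\alpha)\le J(\alpha^0)$. The right side is then at most $\mathcal T$, because the loss is 1-Lipschitz. On the left, apply (4.2) and $8\gamma_I\le1$. □

### 4.2. Estimation of the Regularization and Hypothesis Errors

**Proposition 4.2.** *If $m\gamma_A^2\ge1$, one can choose $\alpha^0$ so that $\mathbb E\mathcal T\le46\gamma_A^{2s}$.*

*Proof.* Write $f_\rho=\sum\sigma_j^{2s}g_j\tilde\psi_j$ with $\sum g_j^2\le1$, and set $h=\sum_{\sigma_j>\gamma_A}\sigma_j^{2s-1}g_j\psi_j$. Then $\|h\|_2\le\gamma_A^{2s-1}$ and $\|L_Kh-f_\rho\|_2\le\gamma_A^{2s}$. Take $\alpha_i^0=h(x_i)/m$, so that $\gamma_A\mathbb E\|\alpha^0\|_1\le\gamma_A^{2s}$.

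Given $x_i$, the variables $h(x_j)K(x_i,x_j)-L_Kh(x_i)$ with $j\ne i$ are independent and centered, with variance at most $\|h\|_2^2$. The term $j=i$ has second moment at most $4\|h\|_2^2$. Hence

$$\mathbb E|f_{\alpha^0}(x_i)-L_Kh(x_i)|^2\le4\|h\|_2^2/m\le4\gamma_A^{4s}.$$

Thus $\mathbb Ev_0(x_i)^2\le9\gamma_A^{4s}$ for each $i$, and the claim follows. □

### 4.3. Estimation of the Manifold and Sample Errors

**Proposition 4.3.** *For bounded $f$ and $v=f-f_\rho$,*

$$\|v\|_1\le\mathcal D(f)/\tau_0+C\mathcal D(f)^{1/q},\qquad 8\gamma_I\|v\|_1\le\tfrac12\mathcal D(f)+C\gamma_I^{q'}. \tag{4.3}$$

*For $N\ge1$, we also have $\mathbb E\sup_{f\in B_N}\mathcal S(f)\le CN/\sqrt l$.*

*Proof.* The first inequality follows from (3.1), Lemma 3.1 and $p^*\ge1$. The second follows from Young's inequality and $8\gamma_I/\tau_0\le1/4$.

Both $\rho_\tau(y-f(x))-\rho_\tau(y-f_\rho(x))$ and $|f(x)-f_\rho(x)|$ are 1-Lipschitz in $f(x)$, and are bounded by one at $f=0$. Symmetrization, the contraction principle [14] and (3.3) give the last assertion. □

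### 4.4. Total Error Bound

**Proposition 4.4.** *For $0<\delta<1$ there are $c_0,C>0$ with the following property. If $\gamma_A,\gamma_I\le c_0$ and $l\gamma_A^2\ge\log^3l$, then with confidence $1-\delta$,*

$$\mathcal D(f_{z,\gamma})\le C\Delta,\qquad \|\hat\alpha\|_1\le CR,\qquad \|f_{z,\gamma}^\sharp\|_r^r\le C\Psi_r.$$

*Proof.* With confidence $1-\delta/3$ we have $\mathcal T\le138\Delta/\delta$. On this event, (4.1) and (4.3) give a constant $C_1\ge138/\delta$ such that $J(\alpha)\le J(\alpha^0)$ and $\mathcal S(f_\alpha)\le\Delta$ imply

$$\tfrac12\mathcal D(f_\alpha)+\gamma_A\|\alpha\|_1+\gamma_IQ(f_\alpha-f_\rho)\le C_1\Delta. \tag{4.4}$$

Let $N=2C_1R$. Then $N/\sqrt l\le2C_1\Delta\log^{-3/2}l$, and $l\ge c_0^{-2}$. For small $c_0$, Proposition 4.3 therefore gives $\sup_{B_N}\mathcal S\le\Delta$ with confidence $1-\delta/3$.

The convex set $\{\alpha:J(\alpha)\le J(\alpha^0)\}$ contains $\alpha^0$, whose norm is at most $N/2$. By (4.4) it contains no vector of norm $N$. It thus lies inside the ball of radius $N$, and (4.4) holds for $\hat\alpha$. This proves the first two bounds.

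Write $f=f_{z,\gamma}$ and $v=f-f_\rho$. By (4.3), $\|v\|_{1,m}\le\|v\|_1+\Delta\le C\Delta^{1/q}$. Since $\gamma_I\le\Delta^{1/q'}$, inequalities (4.2) and (4.4) yield

$$\gamma_I\|f^\sharp\|_{2,m}^2\le\gamma_I\|v\|_{2,m}^2\le C\Delta.$$

Apply Lemma 3.2 to $B_N$ and $\phi(t)=(|t|-1)_+^2$, with confidence $1-\delta/3$. Its remainder is at most $CN^2\log^3m/m\le CN^2\log^3l/l\le C\Delta^2$. Together with (3.1), this gives

$$\int\big(|f^\sharp|+\gamma_I|f^\sharp|^2\big)\,d\rho_X\le C\Delta,\qquad |f^\sharp|\le N.$$

Hence $\|f^\sharp\|_r^r\le C\Delta\sup_{0<H\le N}H^{r-1}/(1+\gamma_IH)\le C\Psi_r$. □

## 5. Lower Error Bound

In this section $K$ is regular. We use three points of large probability and one rare point. The data force the estimator to take different values at two nearby frequent points. The cheapest way to do so in the $l_1$ norm uses the kernel centered at the rare point, and this creates a large value there.

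### 5.1. Choice of the Four Points

Given $t_1\ne t_2$, let $P$ be the orthogonal projection of the reproducing kernel Hilbert space $\mathcal H_K$ onto the span of $K_{t_1},K_{t_2}$. Let $e_1,e_2$ be the functions in this span with $e_i(t_j)=\delta_{ij}$. Then $Pf=f(t_1)e_1+f(t_2)e_2$. Put

$$\varphi_x=K_x-PK_x=K_x-e_1(x)K_{t_1}-e_2(x)K_{t_2}.$$

This function vanishes at $t_1,t_2$, and $\varphi_x(x')=\langle\varphi_x,\varphi_{x'}\rangle_K$.

**Lemma 5.1.** *There are $t_1\ne t_2$ and $c_1\in(0,10^{-3}]$ such that, whenever $0<\Lambda\le c_1$ and $0<\lambda_0\le c_1\Lambda$, some $t_3,t_4\in X$ satisfy*

$$\varphi_{t_3}(t_3)=\lambda\in[\lambda_0/2,2\lambda_0],\qquad \varphi_{t_3}(t_4)=6\lambda,\qquad \varphi_{t_4}(t_4)=\Lambda.$$

*Moreover, $|e_1|+|e_2|\le2$ at $t_3$ and $t_4$, and $e_2(t_3)\to0$ as $\lambda_0\to0$.*

*Proof.* Identify the disc of Definition 3.3 with its image. Choose $t_2$ in it, and a smaller disc $U$ avoiding $t_2$. The map $x\mapsto K_x$ is $C^1$ from $U$ to $\mathcal H_K$ ([16], Lemma 4.34). By strict positive definiteness,

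$$G(a,a',x)=aK_x+a'K_{t_2}$$

is injective on $(0,\infty)\times\mathbb R\times U$.

The derivative of $G$ has rank four somewhere. Otherwise, near a point of maximal rank, its null spaces would contain a continuous nonvanishing vector field. Then $G$ would be constant along an integral curve, which exists by Peano's theorem.

So for some $t_1\in U$, the vectors $K_{t_1},K_{t_2},\partial_1K_{t_1},\partial_2K_{t_1}$ are independent. In suitable linear coordinates centered at $t_1$, we have $\varphi_x=Vx+o(|x|)$ for an isometry $V:\mathbb R^2\to\mathcal H_K$.

Let $c_1$ be small. Choose $t_4$ on the positive first axis with $\|\varphi_{t_4}\|_K^2=\Lambda$ and $|t_4|\le2\sqrt\Lambda$. For $x=\sqrt{\lambda_0}(\cos\theta,\sin\theta)$ we have $\|\varphi_x\|_K^2\in[\lambda_0/2,2\lambda_0]$. The quantity $\langle\varphi_x,\varphi_{t_4}\rangle_K-6\|\varphi_x\|_K^2$ is at least $\frac12\sqrt{\lambda_0\Lambda}-12\lambda_0>0$ at $\theta=0$, and is negative at $\theta=\pi$. Take $t_3$ at a zero. The last assertions follow from continuity, since $(e_1,e_2)=(1,0)$ at $t_1$. □

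The four points are distinct. Let $\mathcal V$ be the span of their kernel functions, and let $\Omega$ be the $l_1$ norm of the coefficients. Every $f\in\mathcal V$ has the form $f=Pf+\eta_3\varphi_{t_3}+\eta_4\varphi_{t_4}$. With $d_k=(f-Pf)(t_k)$,

$$\eta_4=\frac{d_4-6d_3}{\Lambda-36\lambda},\qquad \eta_3=\frac{d_3}\lambda-6\eta_4,\qquad |\eta_3|\le\Omega(f)\le\Omega(Pf)+3|\eta_3|+3|\eta_4|. \tag{5.1}$$

Since $\Lambda\ge72\lambda$, there is a constant $C_2$, depending only on $K$, with

$$\Omega(f)\le\frac{C_2}{\lambda}\max_k|f(t_k)|. \tag{5.2}$$

### 5.2. Choice of the Distribution

Put $M=1+5/\tau_0$ and $\zeta=\min\{1/4,\,1/(2\Omega(e_2))\}$. Fix $L_0\ge2$ with $2C_2/L_0<\min\{\tau_0/10,\,\omega_0\zeta/20\}$. We distinguish two cases.

- Case 1, $\gamma_A^{2s}\ge\gamma_I^{q'}$. Set $\varepsilon=\gamma_A^{2s}/6$ and $\lambda_0=L_0\gamma_A$.
- Case 2, $\gamma_A^{2s}<\gamma_I^{q'}$. Define $\varepsilon$ by $(2\varepsilon)^{q-1}=\omega_0\zeta\gamma_I/20$, and set $\lambda_0=L_0\gamma_A/\gamma_I$.

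In both cases $R':=\varepsilon/\lambda_0\asymp R$. As $\gamma_A,\gamma_I\to0$, we have $\varepsilon\to0$, $R'\to\infty$ and $\lambda_0\to0$. For $2\le H\le c_2R$, set

$$\Lambda=\frac{2200MH}{R'},\qquad w=\frac{\gamma_A}{200M\Lambda(1+\gamma_IH)}\asymp\frac{\Delta}{H(1+\gamma_IH)}. \tag{5.3}$$

If $c_2\le1$ and $\gamma_A,\gamma_I$ are small, Lemma 5.1 applies. Give $t_4$ mass $w$, and give each other point mass $(1-w)/3\ge1/4$. Let $y=f_\rho(x)+a_x\xi$, where

- in Case 1, $f_\rho=\varepsilon\varphi_{t_3}/\lambda$ and $a_x=\varepsilon/10$ at all four points;
- in Case 2, $f_\rho=\zeta e_2$, $a_{t_3}=1/2$, and $a_x=\varepsilon/10$ at the other points.

Then $|y|\le1$. Since $f_\rho$ uses only the centers $t_1,t_2,t_3$, it equals $L_Kh$ with $\|h\|_2\le2\Omega(f_\rho)$. In Case 1, Lemma 3.3 gives $\|g\|_2\le6\varepsilon\lambda^{-2s}\le1$. In Case 2, both $\|f_\rho\|_2$ and $\|h\|_2$ are at most one. Hence $\rho\in\mathcal P$.

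### 5.3. Estimation of the Overshoot

Let $\hat p_l(x)$ and $\hat p_m(x)$ be the frequencies of $x$ in the labeled sample and in the whole sample. Let $\hat F_x$ be the empirical distribution function of the labels at $x$. The right derivatives with respect to the single value $f(x)$ are

$$\partial_x\mathcal E_z=\hat p_l(x)\big(\hat F_x(f(x))-\tau\big),\qquad \partial_xQ=4\sum_{x'}W_{xx'}\big(f(x)-f(x')\big), \tag{5.4}$$

where $\omega_0\hat p_m(x)\hat p_m(x')\le W_{xx'}\le\hat p_m(x)\hat p_m(x')$.

**Proposition 5.1.** *There are $c_0>0$ and $l_0$ such that the following holds. If $\gamma_A,\gamma_I\le c_0$, $l\ge l_0$, $m\gamma_A^2\ge1$ and $2\le H\le c_2R$, then under the distribution above, $|f_{z,\gamma}(t_4)|>H$ with probability at least $1/3$.*

*Proof.* Consider these events:

1. $\hat p_l$ and $\hat p_m$ are at least $1/5$ at $t_1,t_2,t_3$.
2. $t_4$ is sampled, and $\hat p_l(t_4),\hat p_m(t_4)\le40w$.
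3. In Case 2, $\hat F_{t_3}(f_\rho(t_3)+\varepsilon)\le\tau+(1-\tau)(2\varepsilon)^{q-1}$.

The first has probability near one for large $l_0$. By (5.3), $mw\ge cm\gamma_A^2/(\gamma_A+\gamma_I\Delta)$, which is large for small $c_0$. With Markov's inequality, the second event therefore has probability at least $0.9$. Given the inputs, the third says that a binomial variable is at most its mean. On the first event this has conditional probability near $1/2$, by the Berry–Esseen theorem. All three thus hold with probability at least $1/3$.

On these events $f=f_{z,\gamma}$ minimizes $\mathcal E_z+\gamma_A\Omega+\gamma_IQ$ over $\mathcal V$. Comparison with zero gives $\mathcal E_z(f)\le1$, so $|f|\le M$ at $t_1,t_2,t_3$. Suppose, for a contradiction, that $|f(t_4)|\le H$.

*Step 1: $d_3\ge\varepsilon/2$.* By (5.2), any one of the four values of $f$ can be moved alone while $\gamma_A\Omega$ grows at rate at most $2C_2\gamma_A/\lambda_0$. This rate is less than $\tau_0/10$. In Case 2 it is also less than $\omega_0\zeta\gamma_I/20$.

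For $x\in\{t_1,t_2,t_3\}$, the contribution of $t_4$ to $\partial_xQ$ is $O(wH)=O(\Delta)$. In particular, $\gamma_I|\partial_xQ|<\tau_0/10$ for small $c_0$. If $f(x)$ lay outside $[f_\rho(x)-a_x,f_\rho(x)+a_x]$, moving it toward this interval would decrease $\mathcal E_z$ at rate at least $\tau_0/5$, and so would decrease the objective. Therefore $|f-f_\rho|\le\varepsilon/10$ at $t_1$ and $t_2$, and in Case 1 also at $t_3$. In Case 1 this gives $d_3\ge\varepsilon-3\varepsilon/10$.

In Case 2, suppose $f(t_3)<f_\rho(t_3)+\varepsilon$. As $c_0\to0$, we have $f(t_3)\le o(1)$, $f(t_1)=o(1)$ and $f(t_2)=\zeta+o(1)$. By (5.4),

$$\partial_{t_3}Q\le-\tfrac4{25}\omega_0\zeta+o(1)\le-\tfrac1{10}\omega_0\zeta,\qquad \partial_{t_3}\mathcal E_z\le(2\varepsilon)^{q-1}=\tfrac1{20}\omega_0\zeta\gamma_I.$$

Raising $f(t_3)$ would then decrease the objective. Hence $f(t_3)\ge f_\rho(t_3)+\varepsilon$. Since $Pf_\rho=f_\rho$, we obtain $d_3\ge\varepsilon-2\varepsilon/10$.

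*Step 2: exchange of centers.* We have $|d_3|\le3M$ and $|d_4|\le H+2M$. By (5.1), (5.3) and Step 1,

$$|\eta_4|\le22MH/\Lambda=R'/100,\qquad \eta_3\ge R'/4-6|\eta_4|\ge0.19R'.$$

Let $\tilde f=Pf+(\eta_4+\eta_3/6)\varphi_{t_4}$. It agrees with $f$ at $t_1,t_2,t_3$, and $0\le\tilde f(t_4)-f(t_4)\le\eta_3\Lambda/6$. Because $\Omega(Pf)$ is bounded and $R'$ is large,

$$\Omega(\tilde f)\le\Omega(Pf)+3|\eta_4|+\eta_3/2\le\tfrac34\eta_3\le\Omega(f)-\tfrac14\eta_3.$$

By (5.4), $\partial_{t_4}(\mathcal E_z+\gamma_IQ)\le40w\big(1+4\gamma_I(H+M)\big)\le240Mw(1+\gamma_IH)$. Since $\Omega$ is convex, the derivative of the objective at $f$ in the direction $\tilde f-f$ is at most

$$\eta_3\big(-\gamma_A/4+40M\Lambda w(1+\gamma_IH)\big)=-\eta_3\gamma_A/20<0.$$

This contradicts minimality. □

## 6. Critical Exponents and Main Result

**Theorem 6.1.** *Under the conditions of Sections 2 and 3, for each $0<\delta<1$ there are positive constants $c_0,c,C,l_0$ such that the following holds for $\gamma_A,\gamma_I\le c_0$.*

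(i) *If $l\gamma_A^2\ge\log^3l$, then for every $\rho\in\mathcal P$ and $u\ge0$, with confidence $1-\delta$,*

$$\|f_{z,\gamma}-\pi(f_{z,\gamma})\|_r^r\le C\Psi_r,\qquad \|\pi(f_{z,\gamma})-f_\rho\|_{p^*}^q\le C\Delta.$$

(ii) *If $K$ is regular, there is $\rho\in\mathcal P$, depending on $\gamma_A$ and $\gamma_I$, such that whenever $l\ge l_0$ and $(l+u)\gamma_A^2\ge1$, with probability at least $1/3$,*

$$\|f_{z,\gamma}-f_\rho\|_r^r\ge\|f_{z,\gamma}-\pi(f_{z,\gamma})\|_r^r\ge c\Psi_r.$$

*If $p=\infty$ and $r\ge q$, the upper bound $C\Psi_r$ in* (i) *also holds for $\|f_{z,\gamma}-f_\rho\|_r^r$.*

*Proof.* Part (i) follows from Proposition 4.4, (3.1) and Lemma 3.1. For (ii), Proposition 5.1 and (5.3) give

$$\|f_{z,\gamma}^\sharp\|_r^r\ge w(H/2)^r\ge c\Delta H^{r-1}/(1+\gamma_IH).$$

Choose $H\in[2,c_2R]$ to maximize the right side. Every point of $[1,R]$ is within a bounded factor of this interval, so the maximum has order $\Psi_r$. For the last assertion, $\|\pi(f_{z,\gamma})-f_\rho\|_r^r\le2^{r-q}C\Delta$ and $\Delta\le2\Psi_r$. □

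Put $\nu=\min\{1-2s,\,2s/q'\}$ and

$$r_0=\frac1{1-2s},\qquad r_1=1+\frac{1-\nu}{1-2s}=\max\Big\{\frac1{1-2s},\ 2+\frac{2s}{q(1-2s)}\Big\}. \tag{6.1}$$

Call a deterministic sequence $(u,\gamma_A,\gamma_I)$, indexed by $l$, *admissible* if $\gamma_A,\gamma_I\to0$ and $l\gamma_A^2\ge\log^3l$. *Uniform consistency in $L^r$* means that $\|f_{z,\gamma}-f_\rho\|_r\to0$ in probability, uniformly over $\mathcal P$.

**Corollary 6.1.** *Let $K$ be regular, and consider admissible sequences.*

(i) *If $\gamma_I\le\gamma_A$, which includes $\gamma_I=0$ and $\gamma_I=\gamma_A^{2-s}$, then $\Psi_r\asymp\gamma_A^{1-r(1-2s)}$. Uniform consistency in $L^r$ holds if and only if $r<r_0$.*

(ii) *For given $\gamma_A$, the choice $\gamma_I=\gamma_A^{2s/q'}$ minimizes $\Psi_r$ up to a constant factor, and gives*

$$\Psi_r\asymp\gamma_A^{2s-(r-1)\nu}\quad(r\le2),\qquad \Psi_r\asymp\gamma_A^{(1-2s)(r_1-r)}\quad(r\ge2).$$

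*Some admissible sequence is uniformly consistent in $L^r$ if and only if $r<r_1$.*

*Proof.* The projected error is bounded by two and tends to zero in $L^{p^*}$, so it tends to zero in $L^r$. By Theorem 6.1, uniform consistency is therefore equivalent to $\Psi_r\to0$. From (3.4),

$$\Psi_r\asymp\Delta\min\{R,\gamma_I^{-1}\}^{r-1}\quad(r\le2),\qquad \Psi_r\asymp\Delta R^{r-2}\min\{R,\gamma_I^{-1}\}\quad(r\ge2).$$

For $\gamma_I\le\gamma_A^{2s/q'}$, we may replace $\Delta$ by $\gamma_A^{2s}$. This gives (i), and the resulting expressions are nonincreasing in $\gamma_I$. For larger $\gamma_I$, we may replace $\Delta$ by $\gamma_I^{q'}$, and they are increasing because $q'>1$. Substitution gives (ii), since $\nu<2s$. □

The Laplacian strictly raises the critical exponent exactly when $s<q/(4q-2)$, and it always raises it above two. Taking $r=p^*$ decides when the projection can be dropped in the norm used in [5].

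The coefficient radius is sharp as well. Proposition 5.1 with $H=c_2R$ gives $\|\hat\alpha\|_1\ge c_2R$. For regular kernels and the parameters of [5] with $\beta<1/2$, the worst-case radius thus has order $l^{\beta(1-2s)}$. Proposition 6.1 of [5] bounds it by $O(l^{\beta(1-s)})$.

## 7. The Divergence of the Algorithm

The distribution in Theorem 6.1 depends on the parameters, and $\gamma_A$ is bounded below. For a specially chosen kernel, both restrictions can be removed above the critical exponents.

**Theorem 7.1.** *There are a nonsymmetric $C^\infty$ kernel on $X=[0,1]$ satisfying* (3.3) *and one $\rho\in\mathcal P$ with the following property. Let $u=l\to\infty$, and let $\gamma_A>0$ and $\gamma_I\ge0$ be any functions of the data that tend to zero in probability. Then $\|f_{z,\gamma}\|_r\to\infty$ in probability for every $r>r_1$. If $\gamma_I\le\gamma_A^{1-2s}$, this holds for every $r>r_0$.*

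*Proof. Step 1: construction.* For $j\ge1$ put

$$\lambda_j=2^{-j},\qquad \kappa_j=2^{-\sqrt j},\qquad w_j=j^{-3}/50,\qquad \theta_j=\kappa_jw_j,\qquad \varepsilon_j=\theta_j\lambda_j^{2s}.$$

For each pair $(j,i)$ with $1\le i\le5j$, take a *block* of three points $v,v',t$, each the center of an interval of length $w_j$. Take one more point $x_*$, the center of an interval of length $1/2$. Since $\sum15jw_j<1/2$, the intervals can be disjoint in $[0,1]$.

Let $\chi_x$ be a fixed smooth bump with values in $[0,1]$, rescaled to the interval of $x$, with $\chi_x(x)=1$. Define

$$K=\chi_{x_*}\otimes\chi_{x_*}+\sum_{\text{blocks}}\kappa_j\big[(\lambda_j\chi_v+\lambda_j\chi_{v'}+\chi_t)\otimes\chi_v+\chi_t\otimes\chi_{v'}\big].$$

Then $|K|\le1$, and $K$ is $C^\infty$ because $\kappa_j$ decays faster than every power of $j$. Condition (3.3) follows by summing over the terms.

Give $v$ and $v'$ mass $w_j$ each, give $t$ mass $2^{-i}w_j$, and give $x_*$ the remaining mass, which exceeds $1/2$. Let $f_\rho=\varepsilon_j$ on each block and $f_\rho(x_*)=1/2$. With $\xi_+$ and $\xi_-$ the positive and negative parts of $\xi$, let

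$$y=f_\rho(x)(1-\xi_-/2)+\xi_+/2.$$

Thus $f_\rho(x)/2\le y\le1$, and the noise condition holds with $a_x=1/2$ and $b_xa_x^{q-1}=\tau_0$.

The operator $L_K$ is block diagonal. On a block, $f_\rho=\varepsilon_j(\kappa_j\lambda_j)^{-1}\big(K_v-(1-\lambda_j)K_{v'}\big)$. By Lemma 3.3, the block contributes at most $3w_j\theta_j^{2-4s}\le3w_j$ to $\|g\|_2^2$. The point $x_*$ contributes at most $1/2$. Hence $\rho\in\mathcal P$.

*Step 2: positivity.* For $f=f_{z,\gamma}$ and a block, write $A=f(v)=f(v')$ and $T=f(t)$. The coefficient norm is

$$|f(x_*)|+\sum_{\text{blocks}}\kappa_j^{-1}\big(|A|/\lambda_j+|T-A/\lambda_j|\big). \tag{7.1}$$

An unsampled center imposes the constraint $f(x_*)=0$, $A=0$ or $T=A/\lambda_j$. Replacing all values by their positive parts preserves these constraints and does not increase $\mathcal E_z$ or $Q$. It strictly decreases (7.1) if some value is negative. So $f\ge0$ at all these points.

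*Step 3: an event independent of the parameters.* Note that $\nu<1/2$. Fix $\nu'\in(\nu,1/2)$ and a large $j_0$. We require:

1. Both frequencies of $x_*$ are at least $1/3$.
2. In each block with $j\le\log_2l$, both frequencies of $v$ and of $v'$ lie in $[w_j/2,2w_j]$. The empirical distribution function $\hat F$ of the labels on $\{v,v'\}$ is uniformly within $l^{-\nu'}$ of the true one.
3. In each block with $j\ge j_0$, $\hat p_m(t)\le2^{-i}$.

The second requirement concerns $O(\log^2l)$ blocks, with $w_j\ge c\log^{-3}l$. By the Chernoff, Dvoretzky–Kiefer–Wolfowitz and Markov inequalities, the failure probability is at most $o(1)+\sum_{j\ge j_0}5jw_j$. We work on this event, with $l$ large and $\gamma_A,\gamma_I$ small.

*Step 4: optimality conditions.* If $f(x_*)<1/4$, raising it changes the objective at rate at most $-\tau/3+\gamma_A+\gamma_I<0$. Hence $f(x_*)\ge1/4$.

Consider a block with $j_0\le j\le\log_2l$, and let $\hat p\in[w_j,4w_j]$ be the labeled frequency of $\{v,v'\}$. If $A\le\omega_0/24$, then by (5.4), (7.1) and positivity, raising $A$ with $T$ fixed changes the objective at rate at most

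$$\hat p\,\big(\hat F(A)-\tau\big)-\frac{\omega_0w_j\gamma_I}6+\frac{2\gamma_A}{\kappa_j\lambda_j}.$$

This quantity must be nonnegative. Now $\hat F(A)=0$ for $A<\varepsilon_j/2$, and always $\hat F(A)-\tau\le(2A)^{q-1}+l^{-\nu'}$. For a small constant $c_3>0$, it follows that

$$\gamma_A\le c_3\theta_j\lambda_j\ \Longrightarrow\ A\ge\varepsilon_j/2, \tag{7.2}$$

$$\gamma_A\le c_3\theta_j\lambda_j\gamma_I\ \text{ and }\ \gamma_I\ge l^{-\nu}\ \Longrightarrow\ A\ge c_3\gamma_I^{1/(q-1)}. \tag{7.3}$$

If $T<A/\lambda_j$, raising $T$ decreases the $l_1$ penalty at rate at least $\gamma_A$. Since $u=l$, it increases the other terms at rate at most $\hat p_m(t)(2+4\gamma_IT)$. Thus, for every $H>0$,

$$\hat p_m(t)\le\frac{\gamma_A}{5(1+\gamma_IH)}\ \Longrightarrow\ T\ge\min\{A/\lambda_j,\,H\}. \tag{7.4}$$

*Step 5: choice of the block.* Let $\bar\gamma=\max\{\gamma_A,1/l\}$. Below, $o(1)$ refers to $\bar\gamma\to0$. Set

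$$(\eta,H)=\begin{cases}(\bar\gamma,\ \bar\gamma^{2s-1}),&\text{if }\gamma_A\le1/l\text{ or }\gamma_I\le\gamma_A^\nu,\\[2pt] (\gamma_A/\gamma_I,\ \gamma_I^{q'}/\gamma_A),&\text{otherwise.}\end{cases}$$

Then $\bar\gamma\le\eta\le\bar\gamma^{1/2}$. Take the largest $j$ with $c_3\theta_j\lambda_j\ge\eta$. It satisfies $j_0\le j\le\log_2l$, $\theta_j=\bar\gamma^{o(1)}$ and $\lambda_j=\eta\bar\gamma^{o(1)}$. By (7.2) or (7.3), every block with this $j$ has $A/\lambda_j\ge H\bar\gamma^{o(1)}$.

Put $\bar w=1/(3l)$ if $\gamma_A\le1/l$, and $\bar w=\gamma_A/(5(1+\gamma_IH))$ otherwise. Take the least $i$ with $2^{-i}\le\bar w$. Since $\bar w\ge\bar\gamma^2/10\ge\lambda_j^5$, we have $i\le5j$. The hypothesis of (7.4) holds in this block: when $\gamma_A\le1/l$, the bound $\hat p_m(t)<1/m$ forces $\hat p_m(t)=0$. Consequently

$$\|f\|_r^r\ge2^{-i}w_jT^r\ge\bar wH^r\bar\gamma^{o(1)}.$$

If $\gamma_A\le1/l$ or $\gamma_I\le\gamma_A^{1-2s}$, then $\bar wH^r\asymp\bar\gamma^{(1-2s)(r_0-r)}$.

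In the remaining case, put $k=\max\{1,\gamma_I\gamma_A^{-\nu}\}$. Then $H\ge k\gamma_A^{2s-1}$ and $1+\gamma_IH\le2k\gamma_A^\nu H$. For $r\ge2$,

$$\bar wH^r\ge\tfrac1{10}k^{r-2}\gamma_A^{1-\nu-(r-1)(1-2s)}\ge\tfrac1{10}\bar\gamma^{(1-2s)(r_1-r)}.$$

Since $r_1\ge r_0$ and $r_1>2$, these bounds diverge in the stated ranges of $r$. Finally, $j_0$ may be taken arbitrarily large. □

## 8. Conclusion

For regular kernels, $s<1/2$, and the weights, noise class and parameter range stated above, the worst-case value of $\|f_{z,\gamma}-\pi(f_{z,\gamma})\|_r^r$ has order exactly $\Psi_r$. The choice $\gamma_I=\gamma_A^{2-s}$ gives the same order as having no Laplacian. The best choice is $\gamma_I=\gamma_A^{2s(q-1)/q}$, which moves the critical exponent from $r_0$ to $r_1$. In this range the gain comes from the quadratic growth of the penalty and does not depend on the number of unlabeled points.

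Our examples use noise that is highly concentrated at some inputs, as the conditions of [5] allow. We have not determined the exponents under an additional upper bound on the conditional density, for graphs of shrinking bandwidth, or for a prescribed smooth kernel in dimension one.
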